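# Approximating Multi-Objective Minimum $s$-$t$-Cuts Beyond the Weighted Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-objective minimum $s$-$t$-cut problem, a directed graph with $n$ vertices carries $p$ nonnegative cost functions. Minimizing a weighted sum of the objectives approximates any given attainable cost vector within a factor of $p$. To our knowledge, no better guarantee is known for general instances, apart from bounds that are polynomial in the size of the graph.

We show that the factor $p$ can be improved substantially when there are many objectives. For every fixed $\varepsilon>0$, we give a randomized algorithm with quasi-polynomial expected running time that approximates any given attainable cost vector within a factor of $O(p^{\varepsilon}+\log^6 n)$. The same guarantee follows for the min-max $s$-$t$-cut problem with $p$ scenarios. In contrast, assuming the Small-Set Expansion Hypothesis, we show that the factor $p$ is NP-hard to improve for every fixed $p\ge2$. Under this hypothesis, we also determine the approximation thresholds for Pareto sets and for every monotone norm of a fixed number of objectives.

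## 1 Introduction

An optimization problem with several objectives is often handled by minimizing weighted sums of these objectives. When the weights are regarded as parameters, this leads to a multi-parametric problem. Helfrich et al. [9] show that, for a fixed number of parameters, the multi-parametric minimum $s$-$t$-cut problem admits a fully polynomial-time approximation scheme (FPTAS). They also use this problem to illustrate that multi-parametric approximation is easier than multi-objective approximation. In this article, we ask how much can be computed about the multi-objective problem beyond what weighted sums provide.

An instance consists of a directed graph $G=(V,R)$ with $n=|V|$, distinct vertices $s,t\in V$, and cost functions $c_1,\dots,c_p:R\to\mathbb Q_{\ge0}$, where $p\ge2$. We merge parallel arcs and delete loops. An undirected edge is modeled by two opposite arcs. A *cut* is a set $S\subseteq V$ with $s\in S$ and $t\notin S$. If $\delta^+(S)$ denotes the set of arcs leaving $S$, its objective values are
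$$F_i(S):=\sum_{e\in\delta^+(S)}c_i(e),\qquad i=1,\dots,p .$$
We write $F=(F_1,\dots,F_p)$, compare vectors componentwise, and denote the all-ones vector by $\mathbf 1$.

**Definition 1.1.** Let $\mathcal S$ be a set of cuts.

(a) For $\beta\ge1$, the set $\mathcal S$ is a *$\beta$-approximation set* if, for every weight $w\in\mathbb R^p_{\ge0}$, it contains a cut $S$ with $w^\top F(S)\le\beta\cdot\min_{S'}w^\top F(S')$.

(b) For $\alpha\in[1,\infty)^p$, the set $\mathcal S$ is an *$\alpha$-approximate Pareto set* if, for every cut $S'$, it contains a cut $S$ with $F_i(S)\le\alpha_iF_i(S')$ for all $i$.

By scaling and continuity, (a) is the notion used in [9] for $K=p-1$ nonnegative parameters. If $p$ is part of the input, both kinds of sets can be exponentially large. One then asks for a single cut that approximately meets given budgets.

**Definition 1.2.** A *$\rho$-approximation algorithm for the budget problem* receives an instance and a vector $y\in\mathbb Q^p_{>0}$. It either returns a cut $S$ with $F(S)\le\rho\cdot y$ or correctly reports that no cut satisfies $F(S)\le y$. The *min-max problem* asks for a cut minimizing $\max_iF_i(S)$.

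The weighted sum yields $\rho=p$. Indeed, if the minimum of $\sum_iF_i(S)/y_i$ exceeds $p$, no cut meets the budgets. Otherwise, a minimizer satisfies $F(S)\le p\cdot y$.

Our algorithm needs no further assumptions. Our lower bounds use the following hypothesis of Raghavendra and Steurer [15]. The *expansion* of a vertex set is the weight of the edges leaving it divided by its total degree.

**Hypothesis 1.3 (Small-Set Expansion).** For every $\eta>0$, there exists $\delta>0$ such that it is NP-hard to distinguish the following cases for a regular graph: some set containing a $\delta$-fraction of the vertices has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

A problem is called *SSE-hard* if it is NP-hard under this hypothesis.

### 1.1 Related Literature

The guarantee $p$ of the weighted sum holds for general minimization problems. It is studied for Pareto sets by Glaßer et al. [8] and Bazgan et al. [5], and is a standard bound in robust optimization [2]. Lower bounds for algorithms that access a problem only through weighted sums are given in [5] and, for the cardinality of approximation sets, in [9]. These bounds do not apply to algorithms that may inspect the graph.

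Papadimitriou and Yannakakis [14] show that the bi-objective minimum $s$-$t$-cut problem has no FPTAS unless $\mathsf P=\mathsf{NP}$. The min-max problem is strongly NP-hard for two objectives [1]. If $p$ is part of the input, it cannot be approximated within $\log^{1-\varepsilon}p$ unless $\mathsf{NP}$ has quasi-polynomial algorithms [10]. Charikar et al. [7] obtain a polynomial-time $O(\sqrt n)$-approximation for the special case with one objective per vertex, which measures the cut edges at that vertex.

Considerably more is known for related problems. Min-max shortest paths admit a polylogarithmic approximation in quasi-polynomial time [11]. For *global* cuts and fixed $p$, all Pareto-optimal cuts can be enumerated in randomized polynomial time [6].

Our algorithm uses the hierarchy of Sherali and Adams [18]. Reducing correlations by conditioning is an idea of Barak et al. [4], and Raghavendra and Tan [17] analyze it by means of entropy. Our covering lemma is a variant of the ball-growing technique for sparse covers [3]. The lower bounds rest on a theorem of Raghavendra et al. [16]. For the min-max problem with $p=2$, the lower bound can also be deduced from Manurangsi's result on balanced bicliques [12].

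### 1.2 Our Contribution

Let $L:=\lceil\log_2(np)\rceil$. In Section 2, we present a randomized algorithm for the budget problem. For any $D\in\{1,\dots,L\}$, it achieves
$$\text{guarantee }\ O(L)^{6D}\qquad\text{in expected time }\ \exp\big(O(p^{1/D}L^3)\big)\cdot\mathrm{poly}(\text{input size}).$$
In particular, it achieves $O(p^\varepsilon+\log^6n)$ in quasi-polynomial time for every fixed $\varepsilon>0$. With polynomially many objectives, the guarantee therefore drops below any fixed power of $n$. The main new step is a recursive repair of threshold rounding: the vertices near the threshold are covered by patches, each of which is again a solution of the relaxation.

In Section 3, we consider a fixed number of objectives. We show that it is SSE-hard to decide whether the cuts approximately attain the whole convex hull of a prescribed finite set of cost vectors or nothing better than these vectors themselves. Hence, under Hypothesis 1.3, the factor $p$ cannot be improved for fixed $p$ unless $\mathsf P=\mathsf{NP}$.

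Section 4 applies both results to the min-max problem, to Pareto sets, to norms, and to minimum-cardinality approximation sets.

## 2 An Approximation Algorithm for Many Objectives

We first describe the idea and then give the details. After dividing $c_i$ by $y_i$, we may assume that $y=\mathbf 1$. We write $c:=c_1+\dots+c_p$.

The relaxation assigns to each vertex $v$ a probability $f(v)$ of belonging to the cut. For a random threshold $\theta$, the set $\{v:f(v)\ge\theta\}$ has expected cost at most one in each objective. However, every single threshold may be expensive in some objective.

Consider the threshold $1/2$. The arcs along which $f$ drops by at least $1/10$ are cheap in all objectives simultaneously. Every other arc leaving the threshold set ends in a vertex with $2/5\le f(v)<1/2$. We cover these vertices by patches and add the patches to the cut. Each patch is rounded recursively, and we ensure the following properties:

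(A) Relative to its cost bound, a patch carries only a $p^{-1/D}$-fraction of the total cost permitted for its parent (Lemma 2.4).

(B) Each vertex belongs to at most $L+1$ patches of the same parent (Lemma 2.5).

(C) After $D$ levels, the total cost is small enough for threshold rounding with respect to $c$ (Lemma 2.7).

We begin with the relaxation.

**Definition 2.1.** A *pseudo-cut* $X$ of *degree* $d$ and *bound* $B$ is a family of probability distributions, one on $\{0,1\}^W$ for each $W\subseteq V$ with $|W|\le d$, that agree on common subsets. We use the usual notation for probabilities of events involving at most $d$ of the variables $X_v$. We require that $\Pr[X_t=1]=0$ and that
$$\sum_{(a,b)\in R}c_i(a,b)\cdot\Pr[X_W=\xi,\ X_a=1,\ X_b=0]\ \le\ B\cdot\Pr[X_W=\xi]\tag{1}$$
for all $i$, all $W$ with $|W|\le d-2$, and all $\xi\in\{0,1\}^W$.

For a pseudo-cut $X$, we set
$$f(v):=\Pr[X_v=1]\qquad\text{and}\qquad \ell(a,b):=\Pr[X_a=1,\ X_b=0].$$
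Note that $\ell(a,b)\ge f(a)-f(b)$. For $U\subseteq V$, let $R(U)$ be the set of arcs with tail in $U$, and define
$$\mathrm{load}_i(X,U):=\sum_{e\in R(U)}c_i(e)\,\ell(e),\qquad \mathrm{load}(X,U):=\sum_{i=1}^p\mathrm{load}_i(X,U).$$
Taking $W=\emptyset$ in (1) gives $\mathrm{load}_i(X,U)\le B$. If $d\ge4$, taking $W=\{a,b\}$ and $\xi=(1,0)$ gives
$$\ell(a,b)>0\ \Longrightarrow\ c_i(a,b)\le B .\tag{2}$$

Pseudo-cuts are closed under two operations.

**Lemma 2.2.** *Let $X$ be a pseudo-cut of degree $d\ge3$ and bound $B$.*

*(a) Conditioning $X$ on an event $X_u=\xi$ of positive probability yields a pseudo-cut of degree $d-1$ and bound $B$.*

*(b) Let $m\in\mathbb N$ and $0<\vartheta\le1$. On each set $W$, draw independent copies $X^1,\dots,X^m$ of $X$, and set $Y_v=1$ if and only if $\sum_jX^j_v\ge\vartheta m$. Then $Y$ is a pseudo-cut of degree $d$ and bound $mB$, and $\ell_Y(e)\le m\cdot\ell_X(e)$ for every arc $e$.*

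*Proof.* For (a), apply (1) to $W\cup\{u\}$.

For (b), the distributions of $Y$ agree on common subsets, and $Y_t=0$. Since $Y_v$ is a monotone function of $X^1_v,\dots,X^m_v$, we have
$$\mathbb 1[Y_a=1,\ Y_b=0]\le\sum_{j=1}^m\mathbb 1[X^j_a=1,\ X^j_b=0].$$
This proves the bound on $\ell_Y$. The event $Y_W=\xi$ is a disjoint union of events of the form $X^1_W=\xi^1,\dots,X^m_W=\xi^m$. Conditioned on such an event, the $j$-th copy is distributed as $X$ conditioned on $X_W=\xi^j$. By (1), it contributes at most $B$ to the expected cost in each objective. Summing over $j$ proves (1) for $Y$ with bound $mB$. ∎

Now fix $D\in\{1,\dots,L\}$ and define
$$r:=\lceil p^{1/D}\rceil,\qquad T:=10^4Lr,\qquad N:=n(L+1)^{L+1},$$
$$\tau:=\frac1{80nN},\qquad m:=\lceil32L^2\ln(1/\tau)\rceil,\qquad \Theta_j:=m^jr^{D-j}.$$
Note that $L\ge2$ and $m=O(L^4)$.

**Definition 2.3.** A *task of depth* $j\in\{0,\dots,D\}$ is a pair $(X,U)$ such that

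- $X$ is a pseudo-cut of bound $m^j$ and degree at least $(D-j)(T+1)+4$,
- $U\subseteq V$ is nonempty, and $\mathrm{load}(X,U)\le\Theta_j$.

We call $U$ the *domain* of the task. Given a pseudo-cut $X$ and a domain $U$, the *window* is
$$M:=\{u\in U:\ 2/5\le f(u)<1/2\}.$$
For $u\in M$ and $k\in\{0,\dots,L\}$, we set $f_u(v):=\Pr[X_v=1\mid X_u=1]$ and
$$\mathcal B_k(u):=\Big\{v\in U:\ f(v)<\tfrac12,\ \ f_u(v)\ge1-\tfrac k{4L}\Big\}.$$
A vertex $u\in M$ is *heavy* at depth $j$ if $\mathrm{load}(X,\mathcal B_L(u))>\frac25\cdot\Theta_j/r$.

The next lemma removes all heavy vertices by conditioning. Conditioning changes both the probabilities $f$ and the distribution of the load over the arcs, so we use a potential that accounts for both.

**Lemma 2.4.** *Let $(X,U)$ be a task of depth $j<D$. One can sample a pseudo-cut $X'$, obtained from $X$ by conditioning on at most $T$ variables, such that $(X',U)$ has no heavy vertex and, for all $v\in V$ and $e\in R$,*
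$$\mathbb E[f'(v)]\le2f(v),\qquad\mathbb E[1-f'(v)]\le2(1-f(v)),\qquad\mathbb E[\ell'(e)]\le2\ell(e).$$
*Here, $f'$ and $\ell'$ refer to $X'$.*

*Proof.* A *trial* starts from $X$ and repeats the following step at most $T$ times. If the current pseudo-cut has a heavy vertex $u$, draw a value of $X_u$ from its current distribution and condition on it. The trial *succeeds* if no heavy vertex remains. We run independent trials and return the result of the first successful one.

During a trial, $f(v)$, $1-f(v)$, and $\ell(e)$ are nonnegative martingales. Hence, it suffices to show that a trial succeeds with probability at least $1/2$.

For an arc $e=(a,b)$, let $z(e):=2-f(a)\in[1,2]$. Consider the nonnegative potential
$$\Psi:=\sum_{e\in R(U)}c(e)\cdot\ell(e)\ln\frac{z(e)}{\ell(e)^2},$$
where terms with $\ell(e)=0$ are zero.

We first bound its initial value. For $x,\eta>0$, we have $x\ln(1/x)\le x\ln(1/\eta)+\eta$. Choose $\eta=1/(pn^2)$. By (2), the arcs with $\ell(e)>0$ have total $c$-cost at most $pn^2m^j$. Since $m^j\le\Theta_j$, we obtain
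$$\Psi\le\big(\ln2+2\ln(pn^2)\big)\cdot\Theta_j+2m^j\le5L\Theta_j.\tag{3}$$

Next, consider a step that conditions on $X_u$, and an arc $e=(a,b)$ with current values $\ell:=\ell(e)>0$ and $z:=z(e)$. For $\xi\in\{0,1\}$, let $\pi_\xi:=\Pr[X_u=\xi]$, and let $\ell_\xi$ and $z_\xi$ be the values after conditioning on $X_u=\xi$. Then
$$q_\xi:=\frac{\pi_\xi\ell_\xi}{\ell}\qquad\text{and}\qquad\pi'_\xi:=\frac{\pi_\xi z_\xi}{z}$$
define probability distributions on $\{0,1\}$. Writing $\mathrm{KL}$ for relative entropy, we have
$$\begin{aligned}
\ell\ln\frac z{\ell^2}-\sum_\xi\pi_\xi\ell_\xi\ln\frac{z_\xi}{\ell_\xi^2}
&=\ell\sum_\xi q_\xi\ln\frac{q_\xi^2}{\pi_\xi\pi'_\xi}
=\ell\cdot\big(\mathrm{KL}(q\|\pi)+\mathrm{KL}(q\|\pi')\big)\\
&\ge2\ell\cdot\big((q_1-\pi_1)^2+(q_1-\pi'_1)^2\big)
\ \ge\ \ell\cdot(\pi_1-\pi'_1)^2,
\end{aligned}$$
where the first inequality is Pinsker's inequality. In particular, no term of $\Psi$ increases in expectation.

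If $a\in\mathcal B_L(u)$, then $f_u(a)-f(a)\ge1/4$, and therefore
$$\pi_1-\pi'_1=\pi_1\cdot\frac{f_u(a)-f(a)}{z}\ge\frac25\cdot\frac14\cdot\frac12=\frac1{20}.$$
Since $u$ is heavy, the step decreases $\Psi$ in expectation by at least
$$\frac{\mathrm{load}(X,\mathcal B_L(u))}{400}>\frac{\Theta_j}{1000\,r},$$
where $X$ denotes the current pseudo-cut. By (3), the expected number of steps in a trial is at most $5000Lr=T/2$. An unsuccessful trial performs $T$ steps, so Markov's inequality proves the claim. ∎

We now cover the window by balls with small overlap.

**Lemma 2.5.** *Given a pseudo-cut and a domain $U$, one can compute a list of quadruples $(u,k,C,U')$ with $u\in M$, $k\in\{0,\dots,L-1\}$, $u\in C\subseteq\mathcal B_k(u)$, and $C\subseteq U'\subseteq\mathcal B_{k+1}(u)$. The sets $C$, called cores, and the sets $U'$ satisfy the following:*

*(a) Every vertex of $M$ lies in some core.*

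*(b) For each quadruple, every vertex of $\mathcal B_{k+1}(u)\setminus U'$ lies in some core.*

*(c) Every vertex lies in at most $L+1$ of the sets $U'$.*

*Proof.* Initially, all vertices of $U$ are unmarked and have weight one. We maintain the invariant that the unmarked vertices have total weight at most $n$.

As long as some $u\in M$ is unmarked, let $C_k$ be the set of unmarked vertices in $\mathcal B_k(u)$. Since $u\in C_0$ and $2^L>n$, there exists $k\le L-1$ such that the weight of $C_{k+1}$ is at most twice the weight of $C_k$. Append $(u,k,C_k,C_{k+1})$ to the list, mark the vertices of $C_k$, and double the weights in $C_{k+1}\setminus C_k$. By the choice of $k$, the total weight of the unmarked vertices does not increase.

Statements (a) and (b) are immediate. By the invariant, the weight of a vertex is doubled at most $L$ times. Moreover, each vertex lies in at most one core. This proves (c). ∎

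Let $(X,U)$ be a task of depth $j<D$, and let $X'$ be obtained from Lemma 2.4. Apply Lemma 2.5 to $(X',U)$. For each quadruple $(u,k,C,U')$, condition $X'$ on $X'_u=1$, and then apply Lemma 2.2(b) with $m$ copies and
$$\vartheta:=1-\frac{k+1/2}{4L}.$$
If $Y$ denotes the result, we call $(Y,U')$ a *child* of $(X,U)$ with core $C$.

**Lemma 2.6.** *Every child $(Y,U')$ is a task of depth $j+1$. It satisfies $\ell_Y(e)\le\frac52m\cdot\ell'(e)$ for all $e\in R$ and, for all $v\in V$,*
$$f'_u(v)\ge1-\tfrac k{4L}\ \Longrightarrow\ f_Y(v)\ge1-\tau,\qquad\quad f'_u(v)\le1-\tfrac{k+1}{4L}\ \Longrightarrow\ f_Y(v)\le\tau.\tag{4}$$

*Proof.* The degree and the bound of $Y$ follow from Lemma 2.2. Since $f'(u)\ge2/5$, conditioning on $X'_u=1$ increases $\ell'(e)$ by a factor of at most $5/2$. This gives the bound on $\ell_Y$. Since $U'\subseteq\mathcal B_L(u)$ and $u$ is not heavy,
$$\mathrm{load}(Y,U')\le\frac52m\cdot\frac25\cdot\frac{\Theta_j}r=\Theta_{j+1}.$$
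In both cases of (4), the value $f'_u(v)$ differs from $\vartheta$ by at least $1/(8L)$. Hoeffding's inequality bounds the error probability by $\exp(-m/(32L^2))\le\tau$. ∎

Tasks of depth $D$ are rounded directly.

**Lemma 2.7.** *Let $(X,U)$ be a task of depth $D$. One can sample $\theta\in(1/4,3/4]$ such that the set*
$$A_\theta:=\{(a,b)\in R(U):\ f(a)\ge\theta>f(b)\}$$
*always satisfies $c(A_\theta)\le4m^D$, and $\mathbb E[c_i(A_\theta)]\le4\cdot\mathrm{load}_i(X,U)$ for all $i$.*

*Proof.* For a uniformly random $\theta\in(1/4,3/4]$, an arc $e\in R(U)$ lies in $A_\theta$ with probability at most $2\ell(e)$. Thus, $\mathbb E[c(A_\theta)]\le2\Theta_D=2m^D$, and $c(A_\theta)\le4m^D$ holds with probability at least $1/2$. Resampling until this event occurs at most doubles the expectation of $c_i(A_\theta)$. ∎

Algorithm 1 summarizes the method. The arc sets $A$ are needed only in the analysis.

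---

**Algorithm 1: Recursive rounding for the budget problem.**

*Input:* An instance with budgets $y=\mathbf 1$, and $D\in\{1,\dots,L\}$.

1. By linear programming, compute a pseudo-cut $X$ of degree $D(T+1)+4$ and bound $1$ with $f(s)=1$. If none exists, report that no cut meets the budgets.
2. Let $(X,V)$ be the only task of depth $0$.
3. For $j=0,\dots,D-1$, process each task $(X,U)$ of depth $j$ independently:
   - Sample $X'$ as in Lemma 2.4.
   - Set $H:=\{v\in U: f'(v)\ge1/2\}$ and $A:=\{(a,b)\in R(H): f'(b)<2/5\}$.
   - Create the children of the task.
4. Process each task $(X,U)$ of depth $D$ independently:
   - Sample $\theta$ as in Lemma 2.7.
   - Set $H:=\{v\in U:f(v)\ge\theta\}$ and $A:=A_\theta$.
5. Return the union $S$ of all sets $H$.

---

A cut that meets the budgets defines a pseudo-cut as required in Step 1, so a negative report is correct. The pair in Step 2 is a task because its load is at most $p\le r^D=\Theta_0$. The set $S$ is always a cut: $s$ lies in the set $H$ of the first task, and $t$ has probability zero in every pseudo-cut.

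By Lemma 2.5(c), each vertex lies in at most $(L+1)^j$ domains of depth $j$. Since domains are nonempty, there are at most $N$ tasks in total.

**Proposition 2.8.** *With probability at least $7/8$, every arc of $\delta^+(S)$ lies in the set $A$ of some task.*

*Proof.* Call a run *regular* if, for every task of depth less than $D$ and every $v\in V$,
$$f(v)\le\tau\ \Longrightarrow\ f'(v)\le1/5\qquad\text{and}\qquad f(v)\ge1-\tau\ \Longrightarrow\ f'(v)\ge4/5 .$$
By Lemma 2.4 and Markov's inequality, a given task and vertex violate this with probability at most $10\tau$, conditioned on everything that happened before. Hence, the run is regular with probability at least $1-10\tau nN=7/8$. Consider a regular run.

By (4), the vertices in the core of a child have initial probability at least $1-\tau$ in that child. They therefore belong to its set $H$. Thus, *every core is contained in $S$*.

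Next, we show by induction on the depth that every task $(X,U)$ satisfies
$$f(b)\le\tau\qquad\text{for all }b\notin U\cup S.\tag{5}$$
This is vacuous at depth $0$. Let $(Y,U')$ be a child of $(X,U)$ arising from the quadruple $(u,k,C,U')$, and let $b\notin U'\cup S$.

- If $b\notin U$, then $f'(b)\le1/5$ by induction and regularity. Hence, $f'_u(b)\le1/2\le1-\frac{k+1}{4L}$.
- If $b\in U$, then $f'(b)<1/2$ because $b\notin S$. Moreover, $b$ lies in no core, so Lemma 2.5(b) gives $b\notin\mathcal B_{k+1}(u)$. Hence, $f'_u(b)<1-\frac{k+1}{4L}$.

In both cases, (4) yields $f_Y(b)\le\tau$, which proves (5).

Finally, let $(a,b)\in\delta^+(S)$, and choose a task $(X,U)$ whose set $H$ contains $a$.

Suppose that its depth is less than $D$. If $b\notin U$, then $f'(b)\le1/5$ by (5) and regularity. If $b\in U$, then $b$ lies neither in $H$ nor in the window, since the window is covered by cores. In both cases, $f'(b)<2/5$ and $(a,b)\in A$.

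Suppose that its depth is $D$. Then $f(b)<\theta$ follows from (5) if $b\notin U$, and from $b\notin H$ otherwise. Again, $(a,b)\in A$. ∎

**Proposition 2.9.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $7/8$, the sum of $c_i(A)$ over all tasks is at most $(C_0L)^{6D}$ for all $i$ simultaneously.*

*Proof.* Fix $i$. Associate with each task the value
$$Z:=\begin{cases}\mathrm{load}_i(X',U)&\text{if its depth is less than }D,\\ c_i(A)/4&\text{if its depth is }D.\end{cases}$$
In the first case, every arc $e\in A$ has $\ell'(e)\ge1/10$. Hence, $c_i(A)\le10Z$ holds in both cases.

Let $P_j$ be the sum of $\mathrm{load}_i(X,U)$, and $Q_j$ the sum of $Z$, over all tasks of depth $j$. We have $P_0\le1$. Lemmas 2.5(c) and 2.6 yield
$$P_{j+1}\le\tfrac52m(L+1)\cdot Q_j.\tag{6}$$

Condition on the tasks of depth $j$. Their values $Z$ are independent and lie in $[0,m^j]$. By Lemmas 2.4 and 2.7, $\mathbb E[Q_j]\le2P_j$. Since $\exp(x)\le1+2x$ on $[0,1]$, we obtain
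$$\mathbb E\big[\exp(Q_j/m^j)\big]\le\exp(4P_j/m^j).$$
With $x:=\ln(8p(D+1))$, Markov's inequality shows that
$$Q_j\le4P_j+x\cdot m^j\tag{7}$$
fails with probability at most $1/(8p(D+1))$. Thus, with probability at least $7/8$, inequality (7) holds for all $i$ and $j$.

In this case, (6), (7), and induction give $Q_j\le(4+x)\Gamma^j$, where $\Gamma:=11m(L+1)$. The sum of $c_i(A)$ over all tasks is then at most
$$10\sum_{j=0}^DQ_j\le20(4+x)\Gamma^D.$$
The claim follows from $x=O(L)$ and $\Gamma=O(L^5)$. ∎

**Theorem 2.10.** *For every $D\in\{1,\dots,L\}$, the budget problem on directed graphs with nonnegative costs admits a randomized $(C_0L)^{6D}$-approximation algorithm. Its answer is always correct, and its expected running time is*
$$\exp\big(O(p^{1/D}L^3)\big)\cdot\mathrm{poly}(\text{input size}).$$

*Proof.* If Step 1 finds a pseudo-cut, Propositions 2.8 and 2.9 show that $F(S)\le(C_0L)^{6D}\cdot\mathbf 1$ holds with probability at least $3/4$. We repeat Steps 2–5 until this inequality is satisfied.

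The degree in Step 1 is $d=O(rL^2)$. The linear program has $p\cdot n^{O(d)}$ variables and constraints. Each distribution in Lemma 2.2(b) can be computed by dynamic programming over the at most $(m+1)^d$ vectors of partial sums. If probabilities are stored with a common denominator, conditioning does not increase their encoding length, and Lemma 2.2(b) multiplies it by at most $m$. Both $m^D$ and $N$ are in $\exp(O(L^2))$. Finally, the sampling procedures of Lemmas 2.4 and 2.7 need at most two trials in expectation. The expected running time is therefore $\exp(O(dL))\cdot\mathrm{poly}(\text{input size})$. ∎

In particular, Theorem 2.10 yields:

**Corollary 2.11.** *For every fixed $0<\varepsilon\le1$, the budget problem admits randomized algorithms with*

*(a) guarantee $O(p^\varepsilon+\log^6n)$ and expected running time $\exp\big(L^{O(1/\varepsilon)}\big)\cdot\mathrm{poly}(\text{input size})$,*

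*(b) guarantee $L^{O(1/\varepsilon)}$ and expected running time $\exp\big(O(p^\varepsilon L^3)\big)\cdot\mathrm{poly}(\text{input size})$.*

*Proof.* For (a), let $\Delta:=\varepsilon\ln p/(6\ln(C_0L))$ and $D:=\max\{1,\lfloor\Delta\rfloor\}\le L$. The guarantee is at most $\max\{p^\varepsilon,(C_0L)^6\}=O(p^\varepsilon+\log^6n)$. Since $D\ge\Delta/2$, we have $p^{1/D}\le(C_0L)^{12/\varepsilon}$.

For (b), choose $D:=\min\{L,\lceil1/\varepsilon\rceil\}$ and note that $p^{1/L}\le2$. ∎

## 3 A Fixed Number of Objectives

We now turn to lower bounds for fixed $p$. Let $\mathcal H=(V_{\mathcal H},E_{\mathcal H})$ be an undirected graph with nonnegative edge weights $\omega$, scaled so that the weighted degrees sum to one. For $Z\subseteq V_{\mathcal H}$, let $\mu(Z)$ be the total degree of $Z$, and let $\omega(\delta(Z))$ be the weight of the edges leaving $Z$.

For $x\in(0,1)$, define $g_\sigma(x):=\Pr[\zeta\le\theta<\zeta']$. Here, $\zeta$ and $\zeta'$ are standard Gaussians with correlation $1-\sigma/2$, and $\theta$ is determined by $\Pr[\zeta\le\theta]=x$. We use the main theorem of Raghavendra, Steurer, and Tulsiani.

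**Theorem 3.1 ([16]).** *For every $q\in\mathbb N$, every sufficiently small $\sigma>0$, and every $\gamma>0$, it is SSE-hard to distinguish the following cases:*

- *Yes: $V_{\mathcal H}$ can be partitioned into $q$ sets, each of measure $1/q$ and expansion at most $2\sigma$.*
- *No: Every set $Z$ with $0<\mu(Z)<1$ satisfies $\omega(\delta(Z))\ge g_\sigma(\mu(Z))-\gamma$.*

For fixed $\eta>0$ and $\sigma\to0$, we have $g_\sigma(x)=\Omega(\sqrt\sigma)$ uniformly on $[\eta,1-\eta]$. Choose $\gamma=\sigma$ and $\varphi:=2\sigma$. Then, for any fixed $q$, $\eta$, and $J>0$, there exists a rational $\varphi>0$ such that the following cases are SSE-hard to distinguish:

(Y) There is a partition into $q$ sets of measure $1/q$ such that every union $Z$ of parts satisfies $\omega(\delta(Z))\le\varphi$.

(N) Every set $Z$ with $\eta\le\mu(Z)\le1-\eta$ satisfies $\omega(\delta(Z))\ge J\varphi$.

The next theorem transfers this gap to an arbitrary set of cost vectors. The optimal values of all weighted sums are the same in both cases.

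**Theorem 3.2.** *Fix $p\ge2$, a set $\mathcal Y=\{y^1,\dots,y^h\}\subseteq\mathbb Q^p_{\ge0}$ with $h\ge2$, and a rational $\varepsilon>0$. Consider undirected instances that satisfy*
$$\min_Sw^\top F(S)=\min_{y\in\mathcal Y}w^\top y\qquad\text{for all }w\in\mathbb R^p_{\ge0}.\tag{8}$$
*For these instances, it is SSE-hard to distinguish the following cases:*

- *Yes: For every $z\in\operatorname{conv}(\mathcal Y)$, there is a cut $S$ with $F(S)\le z+\varepsilon\mathbf 1$.*
- *No: For every cut $S$, there is a vector $y\in\mathcal Y$ with $F(S)\ge y-\varepsilon\mathbf 1$.*

*Proof.* Let $\bar y\ge1$ be a rational upper bound on all entries of the vectors in $\mathcal Y$. Set
$$J:=\frac{2h\bar y}\varepsilon,\qquad q:=\lceil J\rceil,\qquad\eta:=\min\Big\{\frac14,\frac\varepsilon{2\bar y}\Big\}.$$
Choose $\varphi$ as above, and let $\kappa:=\varepsilon/(2h\varphi)$.

Given $\mathcal H$, take layers $V_{\mathcal H}\times\{j\}$ for $j=0,\dots,h$. Identify layer $0$ with $s$ and layer $h$ with $t$. For $j=1,\dots,h$, join $(v,j-1)$ and $(v,j)$ by an edge with cost vector $\mu(\{v\})\cdot y^j$. In each of the layers $1,\dots,h-1$, insert a copy of every edge $e$ of $\mathcal H$ with cost vector $\kappa\,\omega(e)\cdot\mathbf 1$.

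A cut $S$ corresponds to sets $Z_0,\dots,Z_h\subseteq V_{\mathcal H}$ with $Z_0=V_{\mathcal H}$ and $Z_h=\emptyset$, and
$$F(S)=\sum_{j=1}^h\mu(Z_{j-1}\triangle Z_j)\cdot y^j+\kappa\sum_{j=1}^{h-1}\omega(\delta(Z_j))\cdot\mathbf 1.\tag{9}$$
The coefficients in the first sum add up to at least one. Moreover, each $y^j$ is attained by the cut between layers $j-1$ and $j$. This proves (8).

Assume (Y), and let $z=\sum_j\theta_jy^j$ be a convex combination. Choose nested unions of parts $Z_j$ with
$$\mu(Z_j)=\lfloor q(\theta_{j+1}+\dots+\theta_h)\rfloor/q .$$
Then $\mu(Z_{j-1}\triangle Z_j)\le\theta_j+1/q$, and (9) gives
$$F(S)\le z+\frac{h\bar y}q\mathbf 1+\kappa h\varphi\mathbf 1\le z+\varepsilon\mathbf 1 .$$

Assume (N), and let $S$ be any cut. If some $Z_j$ has measure in $[\eta,1-\eta]$, then $F(S)\ge\kappa J\varphi\mathbf 1=\bar y\mathbf 1\ge y^1$. Otherwise, there is an index $j$ with $\mu(Z_{j-1})>1-\eta$ and $\mu(Z_j)<\eta$. Then $F(S)\ge(1-2\eta)y^j\ge y^j-\varepsilon\mathbf 1$. ∎

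## 4 Applications

In this section, $e^1,\dots,e^p$ denote the unit vectors. All lower bounds hold for every fixed $p\ge2$, even on undirected graphs.

**Monotone Norms.** Let $\|\cdot\|$ be a fixed norm on $\mathbb R^p$ that is monotone on $\mathbb R^p_{\ge0}$ and normalized by $\|e^i\|=1$ for all $i$. Define
$$\rho^*:=1/\min\{\|z\|:\ z\in\operatorname{conv}(e^1,\dots,e^p)\}.$$
For $z\ge0$, we have $\|z\|\le\sum_iz_i\le\rho^*\|z\|$. Hence, a cut minimizing $\sum_iF_i(S)$ is a $\rho^*$-approximation for the problem of minimizing $\|F(S)\|$.

Every smaller constant factor is SSE-hard. Indeed, apply Theorem 3.2 to $\mathcal Y=\{e^1,\dots,e^p\}$. The optimal value is at most $1/\rho^*+\varepsilon p$ in the Yes case and at least $1-\varepsilon$ in the No case. For the $\ell_q$-norm, the threshold is $\rho^*=p^{1-1/q}$.

**Min-Max $s$-$t$-Cut Problem.** The maximum norm has $\rho^*=p$. Thus, for fixed $p$, every constant factor smaller than $p$ is SSE-hard.

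Now let $p$ be part of the input. The weighted sum yields a cut whose value $y_0$ is at most $p$ times the optimum. If $y_0>0$, we solve the budget problem for $y=2^{-j}y_0\mathbf 1$, where $j=0,\dots,\lceil\log_2p\rceil$, and keep the best cut found. This loses a factor of at most two. By Corollary 2.11(a), the min-max problem admits an $O(p^\varepsilon+\log^6n)$-approximation in expected quasi-polynomial time.

For $\varepsilon<1$, some dependence on $n$ is necessary in this guarantee, unless Hypothesis 1.3 fails or $\mathsf{NP}$ has randomized quasi-polynomial algorithms. For the problem of Charikar et al. [7], we have $p=n$. We obtain the guarantee $O(n^\varepsilon)$ in expected quasi-polynomial time, compared with their guarantee $O(\sqrt n)$ in polynomial time.

**Approximate Pareto Sets.** Fix a rational vector $\alpha\in[1,\infty)^p$, and let $\Sigma:=\sum_i1/\alpha_i$. An $\alpha$-approximate Pareto set can be computed in polynomial time if $\Sigma<1$, and computing one is SSE-hard if $\Sigma>1$.

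The first statement is the usual weighted sum argument. Compute a $(1/\Sigma)$-approximation set $\mathcal S$ with the FPTAS of [9]. Given a cut $S'$ and $\eta>0$, set $w_i:=1/(\alpha_i(F_i(S')+\eta))$. Since $w^\top F(S')\le\Sigma$, some $S\in\mathcal S$ satisfies $w^\top F(S)\le1$. Hence, $F_i(S)\le\alpha_i(F_i(S')+\eta)$ for all $i$. As $\mathcal S$ is finite, we may let $\eta$ tend to zero.

For the second statement, apply Theorem 3.2 to $\mathcal Y=\{e^1,\dots,e^p\}$, and consider the point $z$ with $z_i=1/(\alpha_i\Sigma)$. In the Yes case, an $\alpha$-approximate Pareto set contains a cut with
$$F_i(S)\le1/\Sigma+\alpha_i\varepsilon<1-\varepsilon\qquad\text{for all }i,$$
provided that $\varepsilon$ is small enough. In the No case, no such cut exists.

Thus, under Hypothesis 1.3 and $\mathsf P\ne\mathsf{NP}$, the method of [9] attains every vector of guarantees that is attainable in polynomial time, except possibly those with $\Sigma=1$.

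**Minimum-Cardinality Approximation Sets.** Helfrich et al. [9] show that algorithms restricted to an exact weighted sum oracle cannot approximate the minimum cardinality of a $\beta$-approximation set within a factor smaller than $K+1=p$. For every fixed $\beta>1$, achieving such a factor for minimum $s$-$t$-cuts is SSE-hard, without any restriction on the algorithm.

To see this, we adapt their instance. Choose a rational $a>\beta$ with $(1+(p-1)a)/p<\beta$. Let $y^i$ have entry $1$ in position $i$ and entry $a$ elsewhere, and apply Theorem 3.2 with a sufficiently small $\varepsilon$. By (8), each objective has minimum value one.

In the Yes case, the barycenter of $\mathcal Y$ yields a cut with $F(S)\le\beta\mathbf 1$. This cut alone is a $\beta$-approximation set. In the No case, every cut satisfies $F_i(S)\le\beta$ for at most one index $i$. The weights $e^1,\dots,e^p$ then require $p$ different cuts.

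## 5 Conclusion

For multi-objective minimum $s$-$t$-cuts, the strength of the weighted sum depends on the number of objectives. For fixed $p$, its guarantee is best possible under the Small-Set Expansion Hypothesis, unless $\mathsf P=\mathsf{NP}$. For unbounded $p$, the guarantee can be reduced to $O(p^\varepsilon+\log^6n)$ in expected quasi-polynomial time.

Two questions remain open. First, we do not know whether this guarantee can be achieved in polynomial time, or whether a polylogarithmic guarantee can be achieved in quasi-polynomial time. Second, our lower bounds are conditional. Constant-factor NP-hardness has recently been announced for uniform sparsest cut [13], but the proof of Theorem 3.2 needs the balance condition in (Y), which we have not been able to derive from that statement. NP-hardness of distinguishing (Y) from (N) would make all our lower bounds unconditional.
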